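\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\kh}{(k+\frac12)}

\begin{document}

\title{A short convergence proof of the WR-HSS iteration method\\
for a system of linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yang's convergence theorem for the WR-HSS method,
applied to $B\dot x+Ax=f$ on the real line, where $B$ is Hermitian, $A$ has a
positive definite Hermitian part $H$, and $f$ is square integrable. The theorem
says that, for each parameter $\alpha>0$, the iteration preserves a natural
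Banach space of waveforms and contracts the error in it by a factor depending
only on $\alpha$ and $H$. We apply the classical alternating direction estimate
at a single frequency, before anything is known about the integrability of the
new iterate. One integration then gives existence of the iterates, invariance of
the space and the contraction together. The same estimate shows that the factor
is attained, and that it also bounds the contraction of the backward Euler
version of the method when $B$ is positive semidefinite.
\end{abstract}

\section{Introduction}

We are concerned with the system of linear differential equations
\begin{equation}\label{lde}
B\dot x(t)+Ax(t)=f(t),\qquad x(0)=x_0,
\end{equation}
where $B\in\C^{r\times r}$ is Hermitian and $A\in\C^{r\times r}$ has a positive
definite Hermitian part. Such a system appears when an unsteady
convection--diffusion equation is discretized in space, and it is then called
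the unsteady discrete elliptic problem. The matrix $B$ may be singular or
indefinite.

Waveform relaxation (WR) methods, which go back to Lelarasmee, Ruehli and
Sangiovanni-Vincentelli \cite{LRS}, solve \eqref{lde} by iterating on whole
functions of time. Yang \cite{Yang} combined this idea with the
Hermitian/skew-Hermitian splitting (HSS) of Bai, Golub and Ng \cite{BGN} to
obtain the WR-HSS method. The main result \cite[Theorem 3.2]{Yang} treats the
equation on the whole real line, with square-integrable data and solution. It
asserts that the iteration is closed in a certain Banach space, that it is a
contraction there for every $\alpha>0$, and that the contraction bound is
minimized by an explicit $\alpha$.

Two routes to results of this kind are available. Yang first proves closedness
by an induction on the two half steps. In that stage the existence of the
Fourier transforms of the iterates is assumed, and the square integrability of
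the new iterate is stated without details. The contraction is obtained
afterwards from the iteration matrix, a similarity transformation and a unitary
Cayley transform. The other route regards the method as a Peaceman--Rachford
iteration \cite{PR} for maximal monotone operators, following Lions and Mercier
\cite{LM}; the sharp contraction factor in the convex setting is due to
Giselsson and Boyd \cite{GB}. This route starts by proving that the differential
operator is maximal monotone. Bartel, G\"unther, Jacob and Reis
\cite[Lemma 17]{BGJR} do so for port-Hamiltonian systems on a finite interval,
using integration by parts and a solvability theorem for differential-algebraic
equations. Thus each route has one stage that places the iteration in a function
space and another that estimates it.

In this paper the first stage is dropped. At a fixed frequency the iteration
consists of two nonsingular $r\times r$ systems, so the next iterate is always
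defined as a measurable function. The one-line estimate \eqref{chain} dominates
the new error by the old one at almost every frequency, and closedness is
therefore a consequence of the contraction. We need no iteration operator,
Cayley transform, adjoint of an unbounded operator or solvability theory for
differential equations. The only tools are the theorems of Pythagoras and
Plancherel and the diagonalization of a Hermitian matrix.

The ingredients are not ours. The estimate \eqref{chain} is the classical
alternating direction implicit (ADI) argument, associated with Kellogg
\cite{Kellogg} and used for the HSS method in \cite{BGN}. The analysis of WR
methods frequency by frequency is found in \cite{MN} and \cite{Yang}, and the
optimal parameter is that of one-parameter ADI \cite{Varga,BGN}. What we offer is
a shorter arrangement of the proof, in which one stage disappears, and not a new
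mechanism of convergence. No result of these works is used as a lemma.

Section \ref{sec-method} recalls the methods. Section \ref{sec-conv} contains the
whole proof of Yang's theorem, which is stated there as Theorem \ref{main}.
Section \ref{sec-discrete}, which that proof does not need, applies the same
estimate to the discrete-time method. Section \ref{sec-concl} concludes.

\medskip
\noindent{\bf Notations:} The Euclidean inner product and norm are written
$(u,v)=v^*u$ and $|u|$. The space $L^2(\R;\C^r)$ is denoted by $\LL$, and its
norm by $\|\cdot\|$. Derivatives of functions in $\LL$ are distributional. The
unitary Fourier transform of $v\in\LL$ is $\tilde v$, normalized so that $d/dt$
corresponds to multiplication by $\mathrm{i}\omega$.

\section{The WR method, HSS method and WR-HSS method}\label{sec-method}

\subsection{The WR method and the HSS method}

A WR method splits the operator $B\,d/dt+A$ as $\mathcal M-\mathcal N$ and solves
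$\mathcal Mx^{(k+1)}=\mathcal Nx^{(k)}+f$ repeatedly. The HSS method for an
algebraic system $Ax=b$ uses the matrices
\[
H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*),
\]
and alternates between solves with $\alpha I+H$ and with $\alpha I+S$, where
$\alpha>0$. If $\lambda_1,\dots,\lambda_r>0$ are the eigenvalues of $H$, the
quantity that governs its convergence is
\begin{equation}\label{sigma}
\sigma(\alpha)=\max_{1\le j\le r}\frac{|\alpha-\lambda_j|}{\alpha+\lambda_j}<1 .
\end{equation}

\subsection{The WR-HSS method}

Put $\Sh=B\,d/dt+S$. As in \cite{Yang}, problem \eqref{lde} is understood as the
equation
\begin{equation}\label{op}
(H+\Sh)\,x_\star=f,\qquad x_\star,f\in\LL,
\end{equation}
on the whole line, with no initial condition. A square-integrable solution of
\eqref{lde} on $t>0$ with $x_0=0$ satisfies \eqref{op} once it and $f$ are
extended by zero. A general $x_0$ is reduced to this case by subtracting a
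smooth, compactly supported function with value $x_0$ at $t=0$.

\medskip
\noindent{\bf The WR-HSS method.} {\it Fix $\alpha>0$ and a starting waveform
$x^{(0)}$. For $k=0,1,2,\dots$, find $x^{\kh},x^{(k+1)}\in\LL$ such that}
\begin{equation}\label{iter}
\left\{\begin{aligned}
(\alpha I+H)\,x^{\kh}&=(\alpha I-\Sh)\,x^{(k)}+f,\\
(\alpha I+\Sh)\,x^{(k+1)}&=(\alpha I-H)\,x^{\kh}+f.
\end{aligned}\right.
\end{equation}

\section{Convergence analysis of the WR-HSS method}\label{sec-conv}

For $v\in\LL$, the Fourier transform of the distribution $\Sh v$ is the function
$K\tilde v$, where
\[
K=K(\omega)=\mathrm{i}\omega B+S
\]
is skew-Hermitian for every real $\omega$. Hence functions in $\LL$ satisfy
\eqref{iter} if and only if their transforms satisfy, for almost every $\omega$,
\begin{equation}\label{freq}
\left\{\begin{aligned}
(\alpha I+H)\,\tilde x^{\kh}&=(\alpha I-K)\,\tilde x^{(k)}+\tilde f,\\
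(\alpha I+K)\,\tilde x^{(k+1)}&=(\alpha I-H)\,\tilde x^{\kh}+\tilde f.
\end{aligned}\right.
\end{equation}
In the same way, \eqref{op} means $(H+K)\tilde x_\star=\tilde f$ almost
everywhere.

\begin{lemma}\label{lem}
For all $\alpha>0$, $\omega\in\R$ and $z\in\C^r$,
\begin{align}
\alpha|z|&\le|(\alpha I+K)z|=|(\alpha I-K)z|,\label{skew}\\
|(\alpha I-H)z|&\le\sigma(\alpha)\,|(\alpha I+H)z|.\label{herm}
\end{align}
\end{lemma}

\noindent{\em Proof.} Since $\operatorname{Re}(Kz,z)=0$, we have
$|(\alpha I\pm K)z|^2=\alpha^2|z|^2+|Kz|^2$. In an orthonormal eigenbasis of $H$
we have $|(\alpha I\pm H)z|^2=\sum_j(\alpha\pm\lambda_j)^2|z_j|^2$, and
\eqref{herm} holds term by term. \hfill$\square$

\medskip
\noindent{\bf Convergence in frequency domain.}
By \eqref{skew}, the matrix $\alpha I+K$ is nonsingular, and so its inverse is
continuous in $\omega$. Starting from $\tilde x^{(0)}$, the equations
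\eqref{freq} therefore determine all $\tilde x^{\kh}$ and $\tilde x^{(k+1)}$
uniquely as measurable functions. We do not yet claim that they lie in $\LL$.

Both equations in \eqref{freq} hold when every iterate is replaced by
$\tilde x_\star$. So the errors $e^{(\nu)}=\tilde x^{(\nu)}-\tilde x_\star$
satisfy \eqref{freq} with $\tilde f=0$, and Lemma \ref{lem} gives, for almost
every $\omega$,
\begin{equation}\label{chain}
\begin{aligned}
|(\alpha I+K)e^{(k+1)}|&=|(\alpha I-H)e^{\kh}|
\le\sigma(\alpha)\,|(\alpha I+H)e^{\kh}|\\
&=\sigma(\alpha)\,|(\alpha I-K)e^{(k)}|
=\sigma(\alpha)\,|(\alpha I+K)e^{(k)}|.
\end{aligned}
\end{equation}

\medskip
\noindent{\bf Convergence in time domain.}
The spaces in the theorem are
\begin{align*}
\V_t&=\{v\in\LL:\ (\alpha I+\Sh)v\in\LL\},&
\tn{v}_t&=\|(\alpha I+\Sh)v\|,\\
\V_\omega&=\{w\text{ measurable}:\ (\alpha I+K)w\in\LL\},&
\tn{w}_\omega&=\|(\alpha I+K)w\|.
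\end{align*}
By \eqref{skew}, $\V_\omega\subset\LL$. By Plancherel's theorem, the Fourier
transform is then an isometry of $\V_t$ onto $\V_\omega$. Multiplication by
$\alpha I+K$ is an isometry of $\V_\omega$ onto $\LL$, so both spaces are
complete. In particular, the completions taken in \cite{Yang} add nothing, and
the spaces written there as $\V_t\cap\LL$ and $\V_\omega\cap\LL$ are $\V_t$ and
$\V_\omega$.

We have $x_\star\in\V_t$, because
$(\alpha I+\Sh)x_\star=(\alpha I-H)x_\star+f\in\LL$. If $x^{(0)}\in\V_t$, it
follows that $e^{(0)}\in\V_\omega$. Squaring and integrating \eqref{chain} gives
\[
\tn{e^{(k+1)}}_\omega\le\sigma(\alpha)\,\tn{e^{(k)}}_\omega<\infty
\qquad(k=0,1,2,\dots).
\]
This is the contraction, and it also says that every $\tilde x^{(k)}$ lies in
$\V_\omega$. The half iterates lie in $\LL$, since
$|(\alpha I+H)e^{\kh}|=|(\alpha I+K)e^{(k)}|$. The inverse Fourier transforms of
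these functions are thus the unique solutions of \eqref{iter} in $\LL$, and they
obey the same estimate in $\V_t$.

\medskip
\noindent{\bf The optimal parameter.}
Let the eigenvalues of $H$ lie in $[\gamma_{\min},\gamma_{\max}]$, where
$\gamma_{\min}>0$, and put $\kappa=\gamma_{\max}/\gamma_{\min}$. With the strictly
increasing function $g(s)=(s-1)/(s+1)$, we have
$|\alpha-\lambda|/(\alpha+\lambda)=g(\max\{\alpha/\lambda,\lambda/\alpha\})$ for
$\lambda>0$. Hence
\begin{equation}\label{minimax}
\bar\sigma(\alpha):=\max_{\gamma_{\min}\le\lambda\le\gamma_{\max}}
\frac{|\alpha-\lambda|}{\alpha+\lambda}
=g\Big(\max\Big\{\frac{\alpha}{\gamma_{\min}},\frac{\gamma_{\max}}{\alpha}\Big\}\Big)
\ge g(\sqrt\kappa\,),
\end{equation}
because the two numbers in braces have product $\kappa$. Equality holds exactly
when they coincide, that is, when $\alpha^2=\gamma_{\min}\gamma_{\max}$. Clearly
$\sigma\le\bar\sigma$. The maximum over $\lambda$ is taken at an endpoint, so
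$\sigma=\bar\sigma$ when both endpoints are eigenvalues.

\medskip
We have now proved every assertion of \cite[Theorem 3.2]{Yang}.

\begin{theorem}\label{main}
Let $B$ be Hermitian, let $H=\frac12(A+A^*)$ be positive definite, and let
$\alpha>0$. Let $f\in\LL$, and let $x_\star\in\LL$ solve \eqref{op}. Then
$x_\star\in\V_t$, and for every $x^{(0)}\in\V_t$ the following hold.
\begin{enumerate}
\item[(i)] The iteration \eqref{iter} is uniquely solvable in $\LL$ at every
step, and $x^{(k)}\in\V_t\subset\LL$ for all $k$. The iterates of \eqref{freq}
satisfy $\tilde x^{(k)}\in\V_\omega\subset\LL$ for all $k$.
\item[(ii)] With $\sigma(\alpha)<1$ given by \eqref{sigma},
\[
\tn{x^{(k+1)}-x_\star}_t\le\sigma(\alpha)\,\tn{x^{(k)}-x_\star}_t
\qquad(k=0,1,2,\dots).
\]
Consequently $x^{(k)}\to x_\star$ in $\V_t$ and in $\LL$.
\end{enumerate}
Moreover, if the eigenvalues of $H$ lie in
$[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, then the bound $\bar\sigma$ in
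\eqref{minimax} has the unique minimizer
$\alpha^*=\sqrt{\gamma_{\min}\gamma_{\max}}$, and
\[
\sigma(\alpha^*)\le\bar\sigma(\alpha^*)
=\frac{\sqrt{\gamma_{\max}}-\sqrt{\gamma_{\min}}}
{\sqrt{\gamma_{\max}}+\sqrt{\gamma_{\min}}}
=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
If $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme eigenvalues of $H$, then
$\sigma=\bar\sigma$ and $\kappa$ is the spectral condition number of $H$.
\end{theorem}

\begin{remark}\rm\
\begin{itemize}
\item In \cite{Yang} the square roots on $\gamma_{\min}$ in the last display are
missing, which is a misprint. The formula for $\sigma(\alpha^*)$ given there in
terms of the condition number is the case of extreme eigenvalues.
\item The solution $x_\star\in\LL$ exists and is unique for every $f\in\LL$.
Indeed, $\operatorname{Re}((H+K)z,z)\ge\gamma_{\min}|z|^2$ gives
$|(H+K)z|\ge\gamma_{\min}|z|$, so $(H+K)^{-1}\tilde f\in\LL$.
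\item The constant in (ii) is attained for every problem. Let $q$ be an
eigenvector of $H$ whose eigenvalue realizes \eqref{sigma}, and let $\varphi$ be
a nonzero scalar $L^2$ function. By \eqref{skew}, the error
$e^{(0)}=(\alpha I-K)^{-1}(\alpha I+H)\varphi q$ is a nonzero element of
$\V_\omega$. It gives $e^{(1/2)}=\varphi q$, so the only inequality in
\eqref{chain} is an equality for $k=0$. This concerns one step; the asymptotic
rate may be smaller.
\end{itemize}
\end{remark}

\section{The discrete-time WR-HSS method}\label{sec-discrete}

In computations, $d/dt$ is replaced by the backward Euler difference. The
convergence of the resulting method is left as future work in \cite{Yang}. We
show that \eqref{chain} applies to it when $B$ is positive semidefinite, which
includes the case $B=h^2I$ used there.

Take $\ell$ time levels $t_j=j\Delta t$, with the initial value $x_0$ held
fixed. For $y=(y_1,\dots,y_\ell)\in\C^{r\ell}$, and with $y_0=0$, define
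\[
(H_\Delta y)_j=Hy_j,\qquad
(K_\Delta y)_j=\frac1{\Delta t}B(y_j-y_{j-1})+Sy_j .
\]
The backward Euler equations for \eqref{lde} read
$(H_\Delta+K_\Delta)x_\Delta=b$, where $b_1=f(t_1)+Bx_0/\Delta t$ and
$b_j=f(t_j)$ for $j\ge2$. The discrete-time WR-HSS method is \eqref{iter} with
$H,\Sh,f$ replaced by $H_\Delta,K_\Delta,b$.

\begin{theorem}\label{discrete}
Let $B$ be Hermitian positive semidefinite and let $H$ be positive definite. For
all $\alpha>0$, $\Delta t>0$, $\ell\ge1$ and $x^{(0)}\in\C^{r\ell}$, the
discrete-time WR-HSS method is well defined and converges to the unique solution
$x_\Delta$, with
\[
|(\alpha I+K_\Delta)(x^{(k+1)}-x_\Delta)|\le
\sigma(\alpha)\,|(\alpha I+K_\Delta)(x^{(k)}-x_\Delta)|.
\]
\end{theorem}

\noindent{\em Proof.} Summation by parts gives
\[
2\Delta t\,\operatorname{Re}(K_\Delta y,y)
=y_\ell^*By_\ell+\sum_{j=1}^{\ell}(y_j-y_{j-1})^*B(y_j-y_{j-1})\ge0 .
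\]
Therefore $H_\Delta+K_\Delta$ and $\alpha I+K_\Delta$ are nonsingular, and
\[
|(\alpha I+K_\Delta)y|^2-|(\alpha I-K_\Delta)y|^2
=4\alpha\operatorname{Re}(K_\Delta y,y)\ge0,
\]
which is Kellogg's inequality. The matrix $H_\Delta$ has the same eigenvalues as
$H$, so \eqref{herm} holds for it. Thus \eqref{chain} holds for the errors
$x^{(\nu)}-x_\Delta$, with $H_\Delta,K_\Delta$ in place of $H,K$ and with its last
equality replaced by $\le$. \hfill$\square$

\medskip
On the basis of experiments, \cite[Section 5.2]{Yang} suggests that the
discrete-time method may fail to converge for some $\alpha>0$. Theorem
\ref{discrete} excludes this in exact arithmetic, when both half steps are solved
exactly. It does not promise fast convergence for small $\alpha$, since
$\sigma(\alpha)\to1$ as $\alpha\to0$. We have not repeated those experiments.

\section{Conclusions}\label{sec-concl}

For Hermitian $B$, positive definite $H$ and square-integrable data on the real
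line, the closedness and the contraction property of the WR-HSS method both
follow from the pointwise estimate \eqref{chain}, and the optimal parameter
follows from \eqref{minimax}. For positive semidefinite $B$, the same estimate
gives the contraction bound $\sigma(\alpha)$ for the backward Euler version,
whatever the step size and the number of time levels.

\end{document}
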